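# THE COST OF AN UNKNOWN HORIZON IN STOCHASTIC APPROXIMATION OF MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex regression function on $\mathbb R^d$ with bounded, Lipschitz continuous Hessian is observed with independent normal errors of known variance $\sigma^2$. Each observation is charged the excess of the function over its minimum. We study the asymptotic minimax constant of the cumulative loss, divided by $\sqrt n$, for procedures that are not told the number $n$ of observations. Among procedures that use only differences of observations taken in the same step, as Kiefer–Wolfowitz procedures do, the constant is exactly $\sqrt2\,\sigma d$. Among all procedures it is smaller, by a fraction between $1/(100\sqrt d)$ and $\min\{1/4,\,2/\sqrt d\}$. Hence an unknown horizon raises the constant in every dimension, by a factor that tends to $\sqrt2$ as $d\to\infty$.

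**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, weighted means, cumulative regret, unknown horizon, van Trees inequality

**AMS subject classifications.** Primary, 62L20; Secondary, 62C20, 62L05

## 1. Introduction

The procedure of Kiefer and Wolfowitz [10] seeks the minimizer $\vartheta$ of $f:\mathbb R^d\to\mathbb R$ through the iteration
$$X_{k+1}=X_k-a_kY_k,$$
where $Y_k$ consists of noisy divided differences with span $c_k$. Dippon and Renz [4] compared this iteration, its Newton-type version, and its weighted means for $p$-times differentiable $f$ and $c_k=ck^{-1/(2p)}$. For a gradient estimate with vanishing asymptotic bias, they found the smallest asymptotic mean squared error (AMSE) in these families for fixed $c$; see [4, (5.4)]. They also noted that this AMSE tends to zero as $c\to\infty$, and asked which algorithm and gradient estimate are best in a minimax sense.

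Their question concerns deviation probabilities. We consider it for a criterion that puts a price on a large span. If $x_1,x_2,\dots$ are the points at which $f$ is observed, let
$$R_n(f)=E\sum_{k=1}^n\big(f(x_k)-f(\vartheta)\big),\qquad \rho=\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\frac{R_n(f)}{\sqrt n}.\tag{1.1}$$
Here $\mathcal F$ is a class of strongly convex functions with bounded, Lipschitz continuous Hessian, and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. As usual in stochastic approximation, one procedure must serve for all $n$. On quadratics with identity Hessian, the best Newton-type procedure in [4] has the constant $\sqrt2\,\sigma d$ (section 5).

We determine how far this value can be improved. Let $C_{\rm all}$ be the infimum of $\rho$ over all procedures. Let $C_{\rm diff}$ be the infimum over those that use only differences of observations from the same step (condition (C) below). Theorems 3.1 and 4.1 give, for every $d\ge1$,
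$$C_{\rm diff}=\sqrt2\,\sigma d,\qquad \frac1{100\sqrt d}\ \le\ 1-\frac{C_{\rm all}}{C_{\rm diff}}\ \le\ \min\Big\{\frac14,\frac2{\sqrt d}\Big\}.\tag{1.2}$$
Thus no choice of gains, spans, directions, or weights improves on $\sqrt2\,\sigma d$. Other procedures do improve on it, and the best relative gain has exact order $d^{-1/2}$. We do not determine $C_{\rm all}$ for fixed $d$.

The gain comes from the trajectory of the weighted mean. It fluctuates like a time-changed Brownian motion, so observations made at different times form divided differences at no extra cost. The upper bound recycles these differences in about $\sqrt d$ directions. The lower bound shows that little of this information remains once about $\sqrt d$ directions, chosen with hindsight, are projected out.

The order $\sqrt n$ of the cumulative loss is known from Pearlmutter [11] and Cope [3], and the order $d\sqrt n$ from Shamir [12]; see also Akhavan, Pontil, and Tsybakov [2]. Yu et al. [15] found the exact constant for the final error on quadratics with known Hessian, without charging for observations. In adaptive control it has been observed that exploring at the start of a known horizon gives a smaller constant than decaying exploration; see Wang et al. [14] and the references there. By (1.2), this gap persists for arbitrary procedures in our model, and the ratio tends to $\sqrt2$ (section 5). We know of no earlier result of this kind for the present problem. For adversarial prediction with two experts, Harvey et al. [7] proved a gap between known and unknown horizons.

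Several of our tools are borrowed. Keskin and Zeevi [9] bound cumulative loss through the van Trees inequality [6], and a posterior form of that inequality is used in [15]. Old measurements are reused by least squares methods [9] and by Abdulla and Bhatnagar [1]. Randomly shifted geometric grids are standard in search problems [8].

## 2. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1,\dots,e_d$ for the unit vectors, $Hf$ for the Hessian, and $b\otimes b$ for the matrix $bb^{\mathsf T}$. Symmetric matrices are ordered by positive semidefiniteness. The functions $M_+$ and $\min(M,I)$ act on the eigenvalues of $M$.

A *procedure* is an infinite sequence of measurable rules. The $k$th rule chooses $x_k\in\mathbb R^d$ from the observations $y_1,\dots,y_{k-1}$ and a random element $\omega$ that is independent of the errors. In all statements $n\to\infty$ is taken first, with $d$ fixed.

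## 3. Lower bounds for procedures without a horizon

We use the following conditions.

(A) The observations are $y_k=f(x_k)+V_k$, where the $V_k$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known.

(B) For known $0<\lambda\le\Lambda$ and $L\ge0$, the class $\mathcal F$ consists of all twice differentiable $f$ whose minimizer satisfies $\|\vartheta\|\le1$ and for which
$$\lambda I\le Hf(x)\le\Lambda I,\qquad \|Hf(x)-Hf(x')\|\le L\|x-x'\|\qquad(x,x'\in\mathbb R^d).$$

(C) There are deterministic integers $0=n_0<n_1<\cdots$ with $n_{i+1}/n_i\to1$, which divide the observations into groups $n_{i-1}<k\le n_i$. The points of each group depend only on $\omega$ and on differences $y_k-y_l$ with $k,l$ in the same earlier group.

Condition (C) covers the gradient estimates in [4], including that of Spall [13]. It also covers Newton-type gains, as in Fabian [5], when they are computed from second differences within a step. Spans and directions may be adaptive, and the observations may be centered at any weighted mean of earlier iterates.

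Fix $\varepsilon\in(0,1]$ and a matrix $A$ with $\lambda I\le A\le\Lambda I$. Let $\mathcal Q\subset\mathcal F$ be the set of quadratics with Hessian $A$, with $\|\vartheta\|\le\varepsilon$, and with arbitrary minimum value.

**THEOREM 3.1.** *Assume* (A).

(a) *Every procedure satisfies*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal Q}\frac{R_n(f)}{\sqrt n}\ \ge\ \sqrt2\,\sigma\max\Big\{\frac{3d}4,\ (\sqrt d-1)^2\Big\}.$$

(b) *If* (C) *holds, the left-hand side is at least $\sqrt2\,\sigma d$.*

**REMARK 3.2.** Only quadratics with one fixed Hessian occur here. The bounds therefore persist under any order of smoothness, and when the Hessian is known.

## 4. A Kiefer–Wolfowitz procedure with recycled observations

We describe the procedure for $\sigma=1$. In general one divides the observations and the constants $\lambda,\Lambda,L$ by $\sigma$.

The parameters are $\ell>0$ and an integer $K\ge0$. Let $U$ be uniform on $[0,1)$, and put
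$$r=e^\ell,\qquad t_j=r^{2(j+U)},\qquad S_j=\sqrt{2rt_j},\qquad \Delta_j=S_j-S_{j-1},\qquad M_j=\lceil t_j^{17/18}\rceil.$$
Stage $j$ comprises the observations with $t_j\le k<t_{j+1}$. Before a stage $j_0$, all observations are taken at $0$, and we set $X_j=0$ and perform only step 4. The index $j_0$ is fixed so large that the steps below fit into their stages and all required batches are nonempty.

*Step 1: Pilot estimates.* Apply Lemma 7.2 with $t=t_j$. It gives rough estimates $P_j$ of $\vartheta$ and $H_j$ of $Hf(\vartheta)$ at negligible cost.

*Step 2: Gradient estimate.* A *secant* consists of points $z,z'$ and batches of $N,N'$ observations at these points, with means $\bar y,\bar y'$. With $\kappa=\{\Delta_j(1/N+1/N')\}^{-1/2}$, associate with it
$$b=\kappa H_j^{1/2}(z'-z),\qquad w=\kappa\Big(\bar y'-\bar y-\big\langle H_j(z'-z),\tfrac{z+z'}2-X_{j-1}\big\rangle\Big).\tag{4.1}$$

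First form $K$ *old* secants, with endpoints $X_{j-l-1},X_{j-l}$ for $l=1,\dots,K$. Their batches are taken, in a fixed order, from those stored in step 4 and not yet used. Let $F_j$ be the sum of $b\otimes b$ over the old secants.

Next form $d$ *new* secants by taking $M_j$ observations at each of the points
$$X_{j-1}\mp\Big(\frac{\Delta_j}{2M_j}\Big)^{1/2}H_j^{-1/2}(I-F_j)_+^{1/2}e_i,\qquad i=1,\dots,d.\tag{4.2}$$
For these, $b=(I-F_j)_+^{1/2}e_i$. Thus the span is reduced in directions that the old secants already cover.

Summing over all $K+d$ secants, we have $G_j:=\sum b\otimes b=F_j+(I-F_j)_+\ge I$. Define
$$Y_j=H_j^{1/2}\Big(G_j^{-1}\sum wb+\Delta_j^{-1/2}(I-G_j^{-1})^{1/2}\zeta_j\Big),$$
where the $\zeta_j$ are artificial independent $N(0,I)$ vectors. They serve only to make the noise isotropic.

*Step 3: Update.* Let $X_j$ be the projection of
$$X_{j-1}-(1-r^{-1})H_j^{-1}Y_j\tag{4.3}$$
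onto the ball with center $P_j$ and radius $t_j^{-2/9}$.

*Step 4: Rest.* Take the remaining observations of the stage at $X_j$. If $K\ge1$, store them in $2K$ batches of equal size and discard the remainder. Each $X_j$ is an endpoint of at most $2K$ old secants, so the batches suffice.

Apart from the projection, $X_j$ is a weighted mean of the Newton iterates $X_{i-1}-H_i^{-1}Y_i$, with weights proportional to $\sqrt{t_i}-\sqrt{t_{i-1}}$. This corresponds to the weight exponent $\delta=-1/2$ in [4].

For independent $N(0,I)$ vectors $g_1,\dots,g_K$, put
$$\mu_l=\frac{\tanh\ell}{4K}\,e^{-l\ell},\qquad F=\sum_{l=1}^K\mu_l\,g_l\otimes g_l,\qquad D=E\operatorname{tr}\min(F,I),$$
with $D=0$ if $K=0$.

**THEOREM 4.1.** *Assume* (A) *and* (B).

(a) *The procedure satisfies*
$$\rho\le\sqrt2\,\sigma\,\frac{\sinh(\ell/2)}{\ell/2}\Big(d-\frac D2\Big).\tag{4.4}$$
*For $K=\lceil\sqrt d\rceil$ and $\ell=1/(2K)$, this is at most $\sqrt2\,\sigma d\,(1-1/(50K))$.*

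(b) *If $K=0$ and $U$ is replaced by $0$, the procedure satisfies* (C), *and $\rho\le\sqrt2\,e^{\ell/2}\sigma d$.*

Relation (1.2) follows from Theorems 3.1 and 4.1 on letting $\ell\to0$ in (b) and using $\lceil\sqrt d\rceil\le2\sqrt d$.

## 5. Comparison of procedures with respect to their cumulative loss and further comments

Let $f$ be quadratic with Hessian $I$. Consider the Newton-type algorithm of [4] for $p=2$, with central differences, $a_k=a/k$, $a>1/4$, and $c_k=ck^{-1/4}$. Its AMSE is
$$\widehat E(a,c)=\lim_{k\to\infty}\sqrt k\,E\|X_k-\vartheta\|^2=\frac{a^2\sigma^2d}{(4a-1)c^2}.$$
This is also the second moment of the limit law of the weighted mean with $\delta=a-1$. Step $k$ takes $2d$ observations, with expected loss $d\,(E\|X_k-\vartheta\|^2+c_k^2)$. Hence
$$R_n(f)/\sqrt n\ \to\ \sqrt{2d}\,\big(\widehat E(a,c)+c^2\big).$$
The minimum is $\sqrt2\,\sigma d$, attained at $a=1/2$ and $c^2=\sigma\sqrt d/2$. The choice $a=1/2$ is the one singled out in [4, (5.4)]. By Theorem 3.1(b), it is minimax for cumulative loss on these quadratics among all procedures satisfying (C). For $p>2$, the spans $ck^{-1/(2p)}$ alone cause a loss of order $n^{1-1/p}$.

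For comparison we record the elementary benchmark for a known horizon, which is $\sigma d$. Take $\sigma=1$. Inequality (6.1) with $m=1$ bounds the minimax loss below by $d\sqrt n-O(1)$. For the converse, perform steps 1–3 once, with $t_j=n$, $K=0$, $X_{j-1}=P_j$, $\Delta_j=\sqrt n$, and step length $1$ in (4.3). Then rest. The estimates in the proof of Theorem 4.1 give the loss $(d/2+o(1))\sqrt n$ for each of steps 2 and 4. The price of an unknown horizon therefore satisfies
$$\frac3{2\sqrt2}\le\frac{C_{\rm all}}{\sigma d}<\sqrt2\quad(d\ge1),\qquad \lim_{d\to\infty}\frac{C_{\rm all}}{\sigma d}=\sqrt2 .$$

The number $1/100$ in (1.2) is chosen to cover every dimension. As $d\to\infty$ it can be replaced by $1/8-o(1)$. To see this, take $K=\lceil\sqrt d/4\rceil$ and $\ell=1/K$, so that $d\mu_l\ge1$ for all $l$ when $d$ is large. The matrix $(\langle g_l,g_{l'}\rangle/d)$ has expected squared Frobenius distance $K(K+1)/d=O(1)$ from the identity. Hence $D\ge K-O(\sqrt K)$, and (4.4) applies.

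## 6. Proofs

By rescaling we assume $\sigma=1$.

***Proof of Theorem 3.1.*** After a linear change of variables, $A=I$. We use the Bayesian model of Lemma 7.1, with $\eta$ so small that the prior is supported by $\mathcal Q$. Put
$$\Gamma_n=E\sum_{k=1}^n\|x_k-\theta\|^2,\qquad \gamma=\limsup_{n\to\infty}\Gamma_n/\sqrt n.$$
Since $\sup_{\mathcal Q}R_n\ge\Gamma_n/2$, it suffices to bound $\gamma/2$ from below. We may assume $\gamma<\infty$.

*First step: Projecting out the trajectory.* Fix $1\le m\le d$ and let $k_i=\lfloor n(i/m)^4\rfloor$ for $i=0,\dots,m$. Let $\Pi$ project onto the orthogonal complement of the vectors $\hat\theta_{k_i}-\hat\theta_n$, $1\le i<m$. Then $\operatorname{tr}\Pi\ge d-m+1$.

For $k_{i-1}<k\le k_i$ we have $\Pi(x_k-\hat\theta_n)=\Pi(x_k-\hat\theta_{k_i})$, and $x_k$ is $\mathcal A_{k_i}$-measurable. Therefore
$$E\|\Pi(x_k-\hat\theta_n)\|^2\le E\|x_k-\hat\theta_{k_i}\|^2=E\|x_k-\theta\|^2-v_{k_i}.$$
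Lemma 7.1(a) with $z=\hat\theta_n$ gives
$$(d-m+1)^2\le v_n\Big(\Gamma_n-\sum_{i=1}^m(k_i-k_{i-1})v_{k_i}+C_0\Big),\tag{6.1}$$
where $C_0=d\eta^2+d\pi^2/\eta^2$.

Let $s=\liminf\sqrt n\,v_n$, which is finite because $nv_n\le\Gamma_n$. The sum in (6.1), divided by $\sqrt n$, has lower limit at least $q s$, where
$$q=\frac1{m^2}\sum_{i=1}^m\frac{i^4-(i-1)^4}{i^2}=\frac1{m^2}\sum_{i=1}^m\Big(4i-6+\frac4i-\frac1{i^2}\Big)\ge\frac{2m^2-4m+3}{m^2}>2\Big(1-\frac1m\Big)^2 .$$
Along a subsequence with $\sqrt n\,v_n\to s$, inequality (6.1) yields
$$(d-m+1)^2\le s(\gamma-qs)\le\gamma^2/(4q).$$
Thus $\gamma/2\ge\sqrt2\,(1-1/m)(d-m+1)$. For $m=\lceil\sqrt d\rceil$ this is at least $\sqrt2\,(\sqrt d-1)^2$.

*Second step: The factor $3/4$.* Let $\bar x_n$ be the arithmetic mean of $x_1,\dots,x_n$, and put
$$T_n=E\sum_{k=1}^n\|x_k-\bar x_n\|^2,\qquad B_n=E\|\bar x_n-\theta\|^2.$$
Then $\Gamma_n=T_n+nB_n$ and $E\|\bar x_n-\hat\theta_n\|^2=B_n-v_n$. In particular, $E\|\bar x_n\|^2$ is bounded. Lemma 7.1(a) with $\Pi=I$ and $z=\bar x_n$ gives
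$$v_n\,(T_n+O(1))\ge d^2.\tag{6.2}$$

We have $T_{n+1}-T_n=n(n+1)E\|\bar x_{n+1}-\bar x_n\|^2$, and $\bar x_{n+1}$ is $\mathcal A_n$-measurable. Hence
$$B_n-B_{n+1}\le2E\langle\bar x_{n+1}-\bar x_n,\hat\theta_n-\bar x_n\rangle\le\frac2n\sqrt{(T_{n+1}-T_n)(B_n-v_n)}.\tag{6.3}$$

The sequences $T_n/\sqrt n$, $\sqrt nB_n$, and $\sqrt n\,v_n$ are bounded. Choose a sequence of $N\to\infty$ along which their logarithmic means $(\log N)^{-1}\sum_{n\le N}(\cdot)/n$ converge, with limits $T$, $B$, and $v$. Then $T+B\le\gamma$. By (6.2) and the Cauchy–Schwarz inequality, $Tv\ge d^2$. Summation by parts gives, along the same sequence,
$$\frac1{\log N}\sum_{n\le N}\sqrt n\,(B_n-B_{n+1})\to\frac B2,\qquad \frac1{\log N}\sum_{n\le N}\frac{T_{n+1}-T_n}{\sqrt n}\to\frac T2 .$$
Multiply (6.3) by $\sqrt n$, sum, and apply the Cauchy–Schwarz inequality. This gives $B/2\le2\sqrt{T(B-v)/2}$. Consequently
$$8d^2\le8Tv\le8TB-B^2\le8\gamma B-9B^2\le\tfrac{16}9\gamma^2 .$$
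Hence $\gamma/2\ge\frac34\sqrt2\,d$, which completes (a).

*Third step: Condition* (C). The mean $\bar x^{(i)}$ of the points in group $i$ is $\mathcal D_i$-measurable, so $E\|\bar x^{(i)}-\theta\|^2\ge v_i'$. Decompose the sum of squares in each group about its mean. Lemma 7.1(b) then gives
$$d^2\le v_k'\Big(\Gamma_{n_k}-\sum_{i=1}^k(n_i-n_{i-1})v_i'+C_0\Big).$$
Let $s'=\liminf\sqrt{n_k}\,v_k'$, which is finite because $n_kv_k'\le\Gamma_{n_k}$. Since $n_{i+1}/n_i\to1$, we have $\sum_{i\le k}(n_i-n_{i-1})/\sqrt{n_i}\sim2\sqrt{n_k}$. As in the first step,
$$d^2\le s'(\gamma-2s')\le\gamma^2/8 .$$
This proves (b). ∎

***Proof of Theorem 4.1.*** We condition on $U$ until the end of the fourth step. The index sets of all batches are then deterministic. Put $A=Hf(\vartheta)$. All $O$- and $o$-terms are uniform in $f\in\mathcal F$ and in $U$.

Call an event in stage $j$ *negligible* if its probability is $O(t_j^{-a})$ for every $a$. All observation points lie in a fixed bounded set. Negligible events therefore contribute $o(1)$ to the expected loss of a stage.

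*First step: A Gaussian comparison process.* The observation errors contribute a term $\Delta_j^{-1/2}\epsilon$ to each $w$ in (4.1), where $\epsilon$ is standard normal. The batches used in stage $j$ are disjoint, and their errors have influenced no earlier decision. The variables $\epsilon$ of this stage are thus mutually independent, and independent of the vectors $b$ and of everything used before. Put
$$\xi_j=-G_j^{-1}\sum\epsilon\, b-(I-G_j^{-1})^{1/2}\zeta_j .$$
Given these earlier quantities, $\xi_j$ is centered normal with covariance $G_j^{-1}+I-G_j^{-1}=I$. Hence the $\xi_j$ are independent $N(0,I)$ vectors.

Starting from an independent $Z_{j_0-1}\sim N(0,I/S_{j_0-1})$, define
$$Z_j=r^{-1}Z_{j-1}+(1-r^{-1})\Delta_j^{-1/2}\xi_j .$$
Equivalently, $S_jZ_j=S_{j-1}Z_{j-1}+\Delta_j^{1/2}\xi_j$. The sequence $(Z_j)$ is Gaussian, with $\operatorname{Cov}(Z_i,Z_j)=I/S_{\max(i,j)}$. Its increments are therefore independent, and
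$$Z_i-Z_{i-1}\sim N\big(0,(r-1)I/S_i\big).\tag{6.4}$$

*Second step: Approximation of $X_j$.* We show that
$$W_j:=X_j-\vartheta-A^{-1/2}Z_j=O(t_j^{-2/7})\quad\text{in }L^2.\tag{6.5}$$
Write $t=t_j$. Let $\Omega_j$ be the event that (7.1) holds in stages $j-K-1,\dots,j$, that $\|\xi_j\|\le\log t$, and that $\|Z_j\|\le S_j^{-1/2}\log t$. Its complement is negligible.

On $\Omega_j$, all endpoints of the secants are within $O(t^{-2/9})$ of $\vartheta$. This follows from the projection in step 3 and from (4.2). Condition (B) gives $\|\nabla f(x)-A(x-\vartheta)\|\le L\|x-\vartheta\|^2/2$. Integrating along a secant and using (7.1), we obtain
$$f(z')-f(z)=\big\langle H_j(z'-z),\tfrac{z+z'}2-\vartheta\big\rangle+O\big(\|z'-z\|\,t^{-1/10-2/9}\log t\big).$$
New secants have $\|b\|\le1$. Old secants have $\kappa=O(t^{1/4})$, hence $\|b\|=O(t^{1/36})$. Since $\frac1{10}+\frac29-\frac1{36}>\frac27$, every secant satisfies
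$$w=\langle b,H_j^{1/2}(X_{j-1}-\vartheta)\rangle+\Delta_j^{-1/2}\epsilon+O(t^{-2/7}).$$

The inequalities $b\otimes b\le G_j$ and $I\le G_j$ imply $\|G_j^{-1}b\|\le1$. Also $\|H_j^{-1/2}-A^{-1/2}\|=O(t^{-1/10}\log t)$. Thus, on $\Omega_j$,
$$H_j^{-1}Y_j=X_{j-1}-\vartheta-\Delta_j^{-1/2}A^{-1/2}\xi_j+O(t^{-2/7}).$$
The point (4.3) consequently equals $\vartheta+A^{-1/2}Z_j+r^{-1}W_{j-1}+O(t^{-2/7})$.

Because $9/40>2/9$, the ball in step 3 contains $\vartheta+A^{-1/2}Z_j$ on $\Omega_j$ for large $j$. Projection does not increase the distance to this point. On the complement of $\Omega_j$ we use that $X_j$ is bounded and $Z_j$ is Gaussian. Together these facts give
$$\|W_j\|_{L^2}\le r^{-1}\|W_{j-1}\|_{L^2}+O(t_j^{-2/7}).$$
Since $t_j^{-2/7}$ is of order $r^{-4j/7}$, (6.5) follows.

*Third step: The loss in one stage.* The batches stored in stage $i$ have size $(1+o(1))(r^2-1)t_i/(2K)$. Consider the old secant with lag $l$, and put $i=j-l$. By (6.5) and (7.1), its vector $b$ differs from $\kappa(Z_i-Z_{i-1})$ by a term that tends to zero in probability. Moreover,
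$$\kappa^2\,\frac{r-1}{S_i}\ \sim\ \frac{(r^2-1)\,t_i}{2K(r^2+1)}\cdot\frac r{S_iS_j}=\mu_l .$$
By (6.4), $F_j\to F$ in distribution, uniformly in $f$ and $U$. Therefore $E\operatorname{tr}(I-F_j)_+=d-D+o(1)$.

On $\Omega_j$, each point observed in steps 2 and 4 satisfies
$$f(x)-f(\vartheta)=\tfrac12\langle A(x-\vartheta),x-\vartheta\rangle+O(t^{-2/3}).$$
For the symmetric pairs (4.2) the cross terms cancel. Their common center contributes $O(M_jt^{-1/2})=o(\sqrt t)$ in expectation. The expected loss of steps 1 and 2 is thus
$$\tfrac12(d-D)\Delta_j+o(\sqrt{t_j}).$$
By (6.5), each observation in step 4 has expected loss $(1+o(1))\,d/(2S_j)$.

*Fourth step: Summation.* Let $n=t_jr^{2u}$ with $0\le u<1$. The losses of the stages grow geometrically, and
$$\sum_{i<j}\frac{t_{i+1}-t_i}{S_i}\sim\frac{(r+1)\,t_j}{S_j}.$$
Hence the expected loss up to time $n$, given $U$, is at most
$$\frac{(d-D)S_j}2+\frac{d\,(rt_j+n)}{2S_j}+o(\sqrt n)=\sqrt n\,\Big(\frac{(3d-2D)\,r^{1-u}+d\,r^u}{2\sqrt{2r}}+o(1)\Big).\tag{6.6}$$

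For $K=0$, the fraction on the right is at most $\sqrt{2r}\,d$. If also $U=0$, let the observations of each gradient or Hessian estimate form one group, and let every other observation form a group by itself. The groups are deterministic and have size $O(t_j^{17/18})$ in stage $j$. Thus (C) holds, which proves (b).

If $U$ is uniform, then $u$ is uniform on $[0,1)$ for each $n$. Both $r^u$ and $r^{1-u}$ have mean $(r-1)/\ell$. Averaging (6.6) gives (4.4).

*Fifth step: Choice of parameters.* Let $K=\lceil\sqrt d\rceil$ and $\ell=1/(2K)\le1/2$. Then $\mu_l\le1/(8K^2)$, and
$$E\operatorname{tr}F^2=d(d+2)\sum_l\mu_l^2+d\sum_{l\ne l'}\mu_l\mu_{l'}\le\frac{d+K+1}{8K^2}\,E\operatorname{tr}F\le\frac38\,E\operatorname{tr}F .$$
Using $\min(x,1)\ge x-x^2/4$ and $\tanh\ell\ge0.92\,\ell$, we find
$$D\ge\frac{29}{32}\,E\operatorname{tr}F\ge\frac{29}{32}\cdot\frac{d\tanh\ell}{4\sqrt e}\ge\frac{d\ell}8 .$$
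Finally, $\sinh(\ell/2)/(\ell/2)\le1+\ell^2/23\le1+\ell/46$, and
$$(1+\ell/46)(1-\ell/16)\le1-\ell/25=1-1/(50K).$$
This completes (a). ∎

## 7. Appendix: An information inequality and pilot estimates

Consider any procedure in the model
$$y_k=\tfrac12\|x_k\|^2-\langle\theta,x_k\rangle+\nu+V_k .$$
Here $\theta_1,\dots,\theta_d,\nu,\omega,V_1,V_2,\dots$ are independent, $\nu$ and the $V_k$ are standard normal, and each $\theta_i$ has density $\eta^{-1}\cos^2(\pi\theta_i/(2\eta))$ on $[-\eta,\eta]$. The minimizer is $\theta$.

Let $\mathcal A_n$ be generated by $\omega,y_1,\dots,y_n$, and put
$$\hat\theta_n=E(\theta\mid\mathcal A_n),\qquad v_n=E\|\theta-\hat\theta_n\|^2.$$
Under (C), let $\mathcal D_k$ be generated by $\omega$ and the differences within each of the first $k$ groups. Put $v_k'=E\|\theta-E(\theta\mid\mathcal D_k)\|^2$, and let $\bar x^{(i)}$ be the mean of the points in group $i$.

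The following form of the van Trees inequality allows the directions to be chosen after the data are seen.

**LEMMA 7.1.** (a) *For every $\mathcal A_n$-measurable orthogonal projection $\Pi$ and vector $z$,*
$$(E\operatorname{tr}\Pi)^2\le v_n\Big(E\sum_{k=1}^n\|\Pi(x_k-z)\|^2+E\|z\|^2+\frac{d\pi^2}{\eta^2}\Big).$$

(b) *Under* (C),
$$d^2\le v_k'\Big(E\sum_{i=1}^k\ \sum_{n_{i-1}<l\le n_i}\|x_l-\bar x^{(i)}\|^2+\frac{d\pi^2}{\eta^2}\Big).$$

*Proof.* Fix the data. The posterior density $\varphi$ of $(\theta,\nu)$ is proportional to the prior density times
$$\exp\Big(-\tfrac12\sum_{k\le n}\big(y_k-\tfrac12\|x_k\|^2+\langle\theta,x_k\rangle-\nu\big)^2\Big).$$
It vanishes together with its gradient on the boundary of $[-\eta,\eta]^d\times\mathbb R$, and it has Gaussian tails in $\nu$.

For a unit vector $u$, let $\partial$ denote differentiation in the direction $(u,\langle u,z\rangle)$. Integration by parts gives
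$$\int\langle u,\theta-\hat\theta_n\rangle\,\partial\varphi=-1,\qquad \int\frac{(\partial\varphi)^2}\varphi=-\int\varphi\,\partial^2\log\varphi .$$
With $\chi_i=\pi^2/\{2\eta^2\cos^2(\pi\theta_i/(2\eta))\}$, we have
$$-\partial^2\log\varphi=\sum_{k\le n}\langle u,x_k-z\rangle^2+\langle u,z\rangle^2+\sum_iu_i^2\chi_i .$$
By the Cauchy–Schwarz inequality, the posterior mean of this expression times the posterior variance of $\langle u,\theta\rangle$ is at least $1$. Take square roots and sum over an orthonormal basis of the range of $\Pi$. A second use of the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}\Pi)^2\le E\big(\|\theta-\hat\theta_n\|^2\mid\mathcal A_n\big)\Big(\sum_{k\le n}\|\Pi(x_k-z)\|^2+\|z\|^2+\sum_iE(\chi_i\mid\mathcal A_n)\Big).$$
Now take square roots and expectations, and apply the inequality once more. Since $E\chi_i=\pi^2/\eta^2$, this proves (a).

For (b), condition on $\theta$ and $\mathcal D_{i-1}$. The centered observations of group $i$ are then normal, with identity covariance on the space of vectors with sum zero. Their mean is affine in $\theta$, with linear part $-(\langle\theta,x_l-\bar x^{(i)}\rangle)_l$. The posterior density of $\theta$ given $\mathcal D_k$ therefore satisfies
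$$-\partial_u^2\log\varphi=\sum_{i\le k}\ \sum_{n_{i-1}<l\le n_i}\langle u,x_l-\bar x^{(i)}\rangle^2+\sum_{i=1}^du_i^2\chi_i .$$
The same argument with $\Pi=I$ proves (b). ∎

**LEMMA 7.2.** *Assume* (A) *and* (B) *with $\sigma=1$. For large $t$ there is a rule that takes a deterministic number $O(t^{7/10}\log^2t)$ of observations in a fixed bounded set and has expected loss $o(\sqrt t)$. It uses only first and second differences, and returns $P$ and $H$ with $\|P\|\le2$ and $\lambda I\le H\le\Lambda I$. Outside an event whose probability is $O(t^{-a})$ for every $a$,*
$$\|P-\vartheta\|\le Ct^{-9/40}\log t,\qquad \|H-Hf(\vartheta)\|\le Ct^{-1/10}\log t.\tag{7.1}$$
*All bounds are uniform in $f\in\mathcal F$.*

*Proof.* The rule will use $O(\log^2t)$ batches. Outside an event of the stated probability, the mean error of every batch of size $N$ is at most $N^{-1/2}\log t$ in absolute value. With span $h$, central differences then estimate the gradient with error $O(h^2+h^{-1}N^{-1/2}\log t)$. Second differences estimate the Hessian with error $O(h+h^{-2}N^{-1/2}\log t)$.

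The map $x\mapsto x-\nabla f(x)/\Lambda$ contracts by the factor $1-\lambda/\Lambda$. Perform $\lceil\log^2t\rceil$ such steps with estimated gradients, starting at the center of a ball that contains $\vartheta$ and projecting onto this ball. The final error is at most a constant times the gradient error, plus a term smaller than every power of $1/t$.

Run this method first on the unit ball, with $h=t^{-1/14}$ and $N=\lceil t^{3/7}\rceil$. The error is $O(t^{-1/7}\log t)$ and the loss is $O(t^{3/7}\log^2t)$.

Run it again on the ball of radius $t^{-1/8}$ about the result, with $h=t^{-1/8}$ and $N=\lceil t^{7/10}\rceil$. Call the outcome $P$. Estimate the Hessian at $P$ with the same $h$ and $N$, and let $H$ be the Frobenius projection of this estimate onto $\{\lambda I\le M\le\Lambda I\}$. The error bounds above give (7.1).

Outside the exceptional event, all points used after the first run are within $O(t^{-1/8})$ of $\vartheta$. Their expected loss is therefore $O(t^{9/20}\log^2t)=o(\sqrt t)$. ∎

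## REFERENCES

[1] M. S. Abdulla and S. Bhatnagar, *SPSA algorithms with measurement reuse*, in Proc. Winter Simulation Conference, 2006.

[2] A. Akhavan, M. Pontil, and A. B. Tsybakov, *Exploiting higher order smoothness in derivative-free optimization and continuous bandits*, in Advances in Neural Information Processing Systems, 2020; arXiv:2006.07862.

[3] E. W. Cope, *Regret and convergence bounds for a class of continuum-armed bandit problems*, IEEE Trans. Automat. Control, 54 (2009), pp. 1243–1253.

[4] J. Dippon and J. Renz, *Weighted means in stochastic approximation of minima*, SIAM J. Control Optim., 35 (1997), pp. 1811–1827.

[5] V. Fabian, *Stochastic approximation*, in Optimizing Methods in Statistics, J. S. Rustagi, ed., Academic Press, New York, 1971, pp. 439–470.

[6] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), pp. 59–79.

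[7] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, *Optimal anytime regret for two experts*, in Proc. IEEE Symposium on Foundations of Computer Science, 2020.

[8] M.-Y. Kao, J. H. Reif, and S. R. Tate, *Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem*, Inform. and Comput., 131 (1996), pp. 63–79.

[9] N. B. Keskin and A. Zeevi, *Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies*, Oper. Res., 62 (2014), pp. 1142–1167.

[10] J. Kiefer and J. Wolfowitz, *Stochastic estimation of the maximum of a regression function*, Ann. Math. Statist., 23 (1952), pp. 462–466.

[11] B. A. Pearlmutter, *Bounds on query convergence*, arXiv:cs/0511088, 2005.

[12] O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, in Proc. Conference on Learning Theory, 2013; arXiv:1209.2388.

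[13] J. C. Spall, *Multivariate stochastic approximation using a simultaneous perturbation gradient approximation*, IEEE Trans. Automat. Control, 37 (1992), pp. 332–341.

[14] Y. Wang, M. Pasquini, K. Colin, and H. Hjalmarsson, *Regret minimization in scalar, static, non-linear optimization problems*, arXiv:2403.15344, 2024.

[15] Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee, *Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms*, in Advances in Neural Information Processing Systems, 2023; arXiv:2306.12383.
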